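\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\gph}{gph}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\s}{\bm{s}}
\newcommand{\e}{\bm{e}}
\newcommand{\uu}{\bm{u}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\W}{\bm{W}}
\newcommand{\E}{\bm{E}}
\newcommand{\A}{\bm{A}}
\newcommand{\B}{\bm{B}}
\newcommand{\U}{\bm{U}}
\newcommand{\V}{\bm{V}}
\newcommand{\bxi}{\bm{\xi}}
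\newcommand{\tmin}{\underline{\theta}}

\title{Multiplicative Noise Removal: Convergence of Proximal Alternating Reweighted Minimization with Unrestricted Parameters and Dynamic Block Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper strengthens the convergence theorem of Liu, Lu, Shen, Xu and Xu for their nonlocal low-rank model of multiplicative noise removal. That theorem concerns the proximal alternating reweighted minimization (PARM) algorithm with exact steps, fixed patch groups, and proximal parameters bounded away from zero and infinity. We prove that the restored images converge for every choice of the proximal parameters in $[0,\infty]$. In particular, groups may be updated in any order and with unbounded gaps. The displacement of the image is bounded by a power of the decrease of the objective, with constants independent of these choices, and the limit is critical when the step sizes of each block are not summable. For bounded parameters, convergence survives computational errors and re-matching of the groups, provided only that the errors and the increases of the objective due to re-matching tend to zero. The proof rests on a finiteness theorem: for every noisy image, the critical points of the model carry only finitely many images, even when some groups are frozen at arbitrary values. We derive it from Ax's transcendence theorem. Examples show that the convergence result is false for general Kurdyka-\L ojasiewicz objectives, for a Gaussian fidelity, and for uncontrolled block matching.
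\end{abstract}

\section{Introduction}

We study the convergence of the PARM algorithm of Liu, Lu, Shen, Xu and Xu \cite{LLSXX}. Our aim is to remove the restrictions that their analysis places on the way the algorithm is run.

The model of \cite{LLSXX} restores a speckled image in the logarithmic domain. It combines an exponential data fidelity with a logarithmic penalty on the singular values of matrices of similar patches. PARM alternates between thresholding these matrices and updating the image, with proximal parameters $\alpha_{jk}$ and $\beta_k$. The main theorem \cite[Theorem 4.3]{LLSXX} states that the iterates have finite length and converge to a critical point if the objective has the Kurdyka-\L ojasiewicz (KL) property and
\begin{equation}\label{eq:old}
0<\alpha_-\le\alpha_{jk}\le\alpha_+<\infty,\qquad 0<\beta_-\le\beta_k\le\beta_+<\infty .
\end{equation}
Every group must be updated exactly at every iteration, and the groups must never change. The practical version \cite[Algorithm 2]{LLSXX}, which takes $\alpha_{jk}=0$ and repeats the block matching, is not covered.

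The KL method behind this theorem comes from \cite{ABS,BST}. Its extensions to other deterministic update orders \cite{CPR,HPG,XY} require each block to be visited within a fixed number of iterations. Variable metrics and errors are treated in \cite{FGP} under summability conditions on the errors. Some restriction on the order is unavoidable for general objectives, because of Powell's cycling example \cite{Powell}. The classical results for free orders use strict convexity \cite{OR} or contractivity \cite{AA}.

Reweighted nuclear norm methods have also been analyzed in their own right. Stationarity of cluster points was shown in \cite{LTYL}, and rank identification and KL rates in \cite{WWY}. Global linear convergence was recently proved in \cite{Wang26} for a single matrix with a quadratic fidelity, in the range where the objective is strongly convex. Grouping and aggregation lie outside that analysis. We know of no convergence theorem for the nonconvex nonlocal model that allows free update orders or errors that merely tend to zero.

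Our approach uses a special feature of multiplicative noise. The gradient of the fidelity is exponential in the image, whereas the optimality conditions of the penalty are algebraic. We show that the two cannot balance along any curve of images. Finiteness of critical sets is known for \emph{generic} linear perturbations of semialgebraic problems \cite{DIL}. A generic statement would not suffice here, since groups that are not being updated perturb the problem in a way we do not control.

Our contributions are as follows.
\begin{itemize}
\item For every noisy image, the model has finitely many critical images, and this persists when any groups are frozen (Theorem~\ref{thm:finite}).
\item Condition \eqref{eq:old} is removed entirely. The images converge for all $\alpha_{jk},\beta_k\in[0,\infty]$ and satisfy a H\"older estimate that is uniform over all such choices (Theorem~\ref{thm:main}).
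\item The same theorem allows errors and changing groups. For bounded parameters their effect need only tend to zero, with no rate. This gives a convergent form of the practical algorithm (Corollary~\ref{cor:practical}). Without such control, that algorithm can diverge from every starting point on an open set of noisy images.
\end{itemize}
Our class of objectives contains the model of \cite{LLSXX}, and for this class Theorem~\ref{thm:main} contains their theorem. It is narrower than the abstract KL class of \cite{LLSXX}, for which we show that the stronger conclusions are false.

Section~\ref{sec:model} recalls the model and section~\ref{sec:alg} describes the unrestricted algorithm. The convergence analysis occupies section~\ref{sec:conv}. Section~\ref{sec:examples} gives the counterexamples, and section~\ref{sec:concl} concludes.

\section{Nonlocal Low-Rank Model with Variable Patch Groups}\label{sec:model}

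We recall the model of \cite{LLSXX}, keeping track of its dependence on the groups.

Let $\bm v\in(0,\infty)^N$ be the noisy image and $\x\in\R^N$ the logarithm of the unknown image. A \emph{grouping} is a tuple $R=(R_1,\dots,R_J)$ of maps $R_j:\R^N\to\R^{m_j\times n_j}$, $m_j\le n_j$, such that each entry of $R_j\x$ is a prescribed pixel of $\x$ and every pixel is used at least once. The sizes are fixed, so there are finitely many groupings. Given $\mu_j>0$, the matrix $\W_R=\sum_j\mu_jR_j^\top R_j$ is diagonal and positive definite. We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\x\|_{\W}^2=\langle\x,\W\x\rangle$, and $\sigma(\Y)$ for the vector of singular values in decreasing order.

For $\Z=(\x,\Y_1,\dots,\Y_J)$ and $\tau,\lambda_j>0$, the objective is
\begin{equation}\label{eq:Phi}
\begin{aligned}
\Phi_R(\Z)&=\tau\sum_{i=1}^N(\W_R)_{ii}\,\phi_i(x_i)+H_R(\Z),\\
H_R(\Z)&=\sum_{j=1}^J\Big(\frac{\mu_j}{2}\|\Y_j-R_j\x\|^2+\lambda_jG(\Y_j)\Big),
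\end{aligned}
\end{equation}
where $G(\Y)=\sum_i g(\sigma_i(\Y))$. The following assumptions are in force until the end of section~\ref{sec:conv}.
\begin{itemize}
\item[\textbf{(B1)}] Each $\phi_i:\R\to\R$ is strictly convex, and $\phi_i'(t)/t\to\infty$ as $|t|\to\infty$. There are $\kappa>0$ and real rational functions $\psi_i$ without poles in $(0,\infty)$ such that $\phi_i'(t)=\psi_i(e^{\kappa t})$.
\item[\textbf{(B2)}] The function $g:[0,\infty)\to\R$ is nondecreasing and concave, and $g'$ is $L_g$-Lipschitz and semialgebraic.
\end{itemize}

The multiplicative noise model of \cite{LLSXX} is
\begin{equation}\label{eq:model}
\phi_i(t)=t+v_ie^{-t}+\rho\big(\sqrt{e^t/v_i}-\gamma\big)^2,\qquad g(t)=\log(t+\varepsilon),
\end{equation}
with $\rho,\varepsilon>0$, $\gamma\ge1$, and the strict convexity condition $\rho\gamma^4\le4096/27$ used there. It satisfies (B1) with $\kappa=1/2$ for every $\bm v$, and it satisfies (B2). The SCAD and MCP penalties also satisfy (B2).

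\section{Unrestricted Proximal Alternating Reweighted Minimization}\label{sec:alg}

We first collect the tools needed below and then state the algorithm.

\subsection{Preliminaries on subdifferentials and definable sets}

The function $g(|t|)+L_gt^2/2$ is convex. By \cite{Lewis}, $G+\frac{L_g}{2}\|\cdot\|^2$ is therefore convex, and
\begin{equation}\label{eq:subdiff}
\partial G(\Y)=\big\{\U\diag\big(c_ig'(\sigma_i(\Y))\big)\V^\top:\ |c_i|\le1,\ c_i=1\text{ if }\sigma_i(\Y)>0\big\},
\end{equation}
where $\Y=\U\diag(\sigma(\Y))\V^\top$ runs over the singular value decompositions (SVDs) of $\Y$. Thus $G$ is locally Lipschitz, all its subgradients are Fr\'echet subgradients, and the graph $\gph\partial G$ is closed and semialgebraic. Define the residuals
\[
r_0(R,\Z)=\|\nabla_{\x}\Phi_R(\Z)\|,\qquad
r_j(R,\Z)=\dist\Big(\big(\Y_j,\tfrac{\mu_j}{\lambda_j}(R_j\x-\Y_j)\big),\gph\partial G\Big).
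\]
For $j\ge1$, the residual $r_j$ depends only on $(R_j,\x,\Y_j)$ and is Lipschitz in $(\x,\Y_j)$. The point $\Z$ is critical for $\Phi_R$ exactly when $r_0=\dots=r_J=0$. We then call $\x$ a \emph{critical image}.

We use the elementary properties of semialgebraic sets \cite{BCR} and two facts about definable sets.
\begin{itemize}
\item[\textbf{(T1)}] The real exponential field $\R_{\exp}$ is o-minimal and has analytic cell decomposition \cite{DM94,Wilkie}. Hence an infinite definable set contains a nonconstant real analytic arc, and the cardinalities in a definable family of finite sets are bounded.
\item[\textbf{(T2)}] Let $\R_{\rm an}$ be the real field with restricted analytic functions. A bounded function of $h\in(0,1]$ that is definable in $\R_{\rm an}$ and tends to $0$ as $h\to0$ is $O(h^\nu)$ for some $\nu>0$ \cite{DM96}.
\end{itemize}
We also need Ax's theorem, applied to the field of fractions of real analytic functions on an interval.

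\begin{theorem}[see {\cite[Theorem 3]{Ax}}]\label{thm:Ax}
Let $y_1,\dots,y_p$, $p\ge1$, be real analytic functions on an open interval such that no nontrivial integer combination of them is constant. Then at least $p+1$ of the functions $y_1,\dots,y_p,e^{y_1},\dots,e^{y_p}$ are algebraically independent over $\R$.
\end{theorem}

\subsection{The iteration}

Let $\alpha_{jk},\beta_k\in[0,\infty]$ be arbitrary; they may depend on the past iterates. We call the image block $0$ and the $j$th group block $j$, and introduce the step sizes
\[
\theta_{0k}=\frac1{1+\beta_k},\qquad\theta_{jk}=\frac{\mu_j}{\mu_j+\alpha_{jk}},\qquad\tmin_k=\min_{0\le\ell\le J}\theta_{\ell k},
\]
all in $[0,1]$. Write $\s_j^k=\sigma(\Y_j^k)$ and $\bm w_j^k=g'(\s_j^k)$, entrywise. Given $(R^k,\Z^k)$, iteration $k$ has three stages.
\begin{enumerate}
\item \emph{Block matching.} Choose a grouping $R^{k+1}$ such that $R_j^{k+1}=R_j^k$ whenever $\alpha_{jk}>0$.
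\item \emph{Patch matrix estimation.} For each $j$, take any SVD of
\[
\B_j^k=\theta_{jk}(R_j^{k+1}\x^k+\E_j^k)+(1-\theta_{jk})\Y_j^k=\U\diag(\sigma(\B_j^k))\V^\top
\]
and set
\begin{equation}\label{eq:Ystep}
\Y_j^{k+1}=\U\diag\Big(\big(\sigma(\B_j^k)-\theta_{jk}\tfrac{\lambda_j}{\mu_j}\bm w_j^k\big)_+\Big)\V^\top .
\end{equation}
\item \emph{Image restoration.} Form $\bar\y^{k+1}=\W_{R^{k+1}}^{-1}\sum_j\mu_j(R_j^{k+1})^\top\Y_j^{k+1}$, and let $\x^{k+1}$ be the unique solution of
\begin{equation}\label{eq:xstep}
x_i^{k+1}+\theta_{0k}\tau\phi_i'(x_i^{k+1})=(1-\theta_{0k})x_i^k+\theta_{0k}(\bar y_i^{k+1}+e_i^k),\qquad 1\le i\le N.
\end{equation}
\end{enumerate}
The entries of $\bm w_j^k$ are nondecreasing, so the diagonal in \eqref{eq:Ystep} is ordered and equals $\s_j^{k+1}$. The terms $\E_j^k$ and $\e^k$ represent the backward error of an inexact SVD and the residual of an inexact Newton solve. We assume $\|\E_j^k\|\le1$ and $\|\e^k\|\le1$.

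Without errors and under \eqref{eq:old}, this is \cite[Algorithm 1]{LLSXX}. Without errors, with $\alpha_{jk}=0$, and with $R^{k+1}$ obtained by block matching on $e^{\x^k}$, it is the iteration of \cite[Algorithm 2]{LLSXX}. An infinite parameter leaves its block unchanged, so every update order is included.

\subsection{The size of the perturbations}

If $R_j^{k+1}=R_j^k$, put $\widehat\Y_j^k=\Y_j^k$. Otherwise let $\widehat\Y_j^k$ have the singular values $\s_j^k$ and the singular vectors of $R_j^{k+1}\x^k$. Define
\[
F_k=\Phi_{R^k}(\Z^k),\qquad \Delta_k=\Phi_{R^{k+1}}(\x^k,\widehat\Y_1^k,\dots,\widehat\Y_J^k)-F_k .
\]
Thus $\Delta_k$ is the change of the objective caused by re-matching, and it vanishes if the groups are kept. The total perturbation at iteration $k$ is
\[
\delta_k=\max\{\Delta_k,0\}+\theta_{0k}\|\e^k\|+\sum_{j=1}^J\theta_{jk}\|\E_j^k\|.
\]
Where stated, we impose the following condition.
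\begin{itemize}
\item[\textbf{(B3)}] $\delta_k\le\zeta_k\tmin_k+\eta_k$, where $\zeta_k,\eta_k\ge0$, $\zeta_k\to0$ and $\sum_k\eta_k<\infty$.
\end{itemize}
For exact steps and fixed groups, $\delta_k=0$ and (B3) holds for all parameters. If the parameters are bounded above, (B3) says only that $\delta_k\to0$.

\section{Convergence Analysis}\label{sec:conv}

The analysis has three ingredients: a sufficient descent condition, a relative error condition, and a finiteness condition. The first two adapt \cite[section 4]{LLSXX} so that the constants do not depend on the proximal parameters. The third takes the place of the KL property.

We begin with a bound on the iterates. Let $c_0=1+\max_j\sqrt{m_jn_j}$. By (B1) we can fix $M\ge1$ so large that $\pm\tau\phi_i'(\pm M)\ge c_0M$ for all $i$ and $\Z^0$ belongs to
\[
K=\{\Z:\ \|\x\|_\infty\le M,\ \|\Y_j\|\le c_0M\text{ for all }j\}.
\]

\begin{lemma}\label{lem:bounded}
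All iterates $\Z^k$ lie in $K$.
\end{lemma}

\begin{proof}
If $\Z^k\in K$, then $\|\Y_j^{k+1}\|\le\|\B_j^k\|\le c_0M$. Each $\bar y_i^{k+1}$ is a weighted mean of entries of the $\Y_j^{k+1}$. Hence the right side of \eqref{eq:xstep} has modulus at most $M+\theta_{0k}c_0M$. The increasing function $t+\theta_{0k}\tau\phi_i'(t)$ is at least this number at $t=M$ and at most its negative at $t=-M$. So $|x_i^{k+1}|\le M$.
\end{proof}

From now on, $c$ and $C$ denote positive constants that depend only on the model and on $M$. They may change from line to line. Define the \emph{speeds} $d_{\ell k}\ge0$ by $d_{\ell k}=0$ if $\theta_{\ell k}=0$, and otherwise by
\begin{align*}
d_{0k}^2&=\theta_{0k}^{-2}\|\x^{k+1}-\x^k\|^2+\|\e^k\|^2,\\
d_{jk}^2&=\theta_{jk}^{-2}\big(\|\s_j^{k+1}-\s_j^k\|^2+(1-\theta_{jk})\|\Y_j^{k+1}-\Y_j^k\|^2\big)+\|\E_j^k\|^2 .
\end{align*}

\subsection{Sufficient descent condition}

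When $\alpha_{jk}=0$, the proximal term gives no descent. We use instead the strong convexity of the subproblem in the singular values.

\begin{proposition}[Sufficient descent]\label{prop:descent}
For every $k$,
\begin{equation}\label{eq:descent}
c\sum_{\ell=0}^J\theta_{\ell k}d_{\ell k}^2\le F_k-F_{k+1}+C\delta_k .
\end{equation}
\end{proposition}

\begin{proof}
Fix $j$ with $\theta=\theta_{jk}>0$. We omit the indices $j,k$, mark the new iterate by $+$, and put $\bm X=R_j^{k+1}\x^k$. The vector $\s^+$ minimizes
\[
q(\bm t)=\frac{\mu}{2\theta}\|\bm t-\sigma(\B)\|^2+\lambda\langle\bm w,\bm t\rangle
\]
over $\bm t\ge0$, so $q(\s)\ge q(\s^+)+\frac{\mu}{2\theta}\|\s^+-\s\|^2$. Mirsky's inequality gives $\|\widehat\Y-\B\|\ge\|\s-\sigma(\B)\|$, while $\|\Y^+-\B\|=\|\s^+-\sigma(\B)\|$. Concavity gives $G(\widehat\Y)-G(\Y^+)\ge\langle\bm w,\s-\s^+\rangle$. Therefore
\[
\frac{\mu}{2\theta}\|\widehat\Y-\B\|^2+\lambda G(\widehat\Y)\ge\frac{\mu}{2\theta}\|\Y^+-\B\|^2+\lambda G(\Y^+)+\frac{\mu}{2\theta}\|\s^+-\s\|^2 .
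\]
We have $\B=\theta(\bm X+\E)+(1-\theta)\widehat\Y$, because $\widehat\Y=\Y$ unless $\theta=1$. Expanding the squares shows that replacing $\widehat\Y$ by $\Y^+$ lowers $\frac\mu2\|\cdot-\bm X\|^2+\lambda G$ by at least
\begin{equation}\label{eq:Ydrop}
\frac{\mu}{2\theta}\big(\|\s^+-\s\|^2+(1-\theta)\|\Y^+-\Y\|^2\big)-\mu\|\E\|\,\|\Y^+-\widehat\Y\| .
\end{equation}
By \eqref{eq:Ystep} and Lemma~\ref{lem:bounded}, $\|\Y^+-\widehat\Y\|\le\|\Y^+-\B\|+\|\B-\widehat\Y\|\le C\theta$.

Now let $\theta=\theta_{0k}>0$, $\W=\W_{R^{k+1}}$ and $\uu=\x^{k+1}-\x^k$. Equation \eqref{eq:xstep} is equivalent to
\begin{equation}\label{eq:xgrad}
\nabla_{\x}\Phi_{R^{k+1}}(\Z^{k+1})=\W(\e^k-\beta_k\uu).
\end{equation}
The objective is $1$-strongly convex in $\x$ for the norm $\|\cdot\|_{\W}$. Hence the image step lowers it by at least
\begin{equation}\label{eq:xdrop}
\big(\beta_k+\tfrac12\big)\|\uu\|_{\W}^2-\langle\W\e^k,\uu\rangle\ge\frac1{4\theta}\|\uu\|_{\W}^2-\theta\|\e^k\|_{\W}^2 .
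\end{equation}
Blocks with step size zero do not move. Thus $F_k+\Delta_k-F_{k+1}$ is at least the sum of the quantities \eqref{eq:Ydrop} and \eqref{eq:xdrop}. Since the errors have norm at most $1$, this gives \eqref{eq:descent}.
\end{proof}

\subsection{Relative error condition}

Next we show that a block that is updated with small speed is nearly critical.

\begin{proposition}[Relative error]\label{prop:error}
If $\theta_{0k}>0$, then $r_0(R^{k+1},\Z^{k+1})\le Cd_{0k}$. If $\theta_{jk}>0$ with $j\ge1$, there is $\A\in\partial G(\Y_j^{k+1})$ such that
\[
\|\mu_j(\Y_j^{k+1}-R_j^{k+1}\x^k)+\lambda_j\A\|\le Cd_{jk}.
\]
\end{proposition}

\begin{proof}
The first claim follows from \eqref{eq:xgrad} and $\beta_k\le1/\theta_{0k}$. For the second we keep the notation of the previous proof. By \eqref{eq:Ystep} there are $c_i\in[0,1]$, with $c_i=1$ when $s_i^+>0$, such that
\[
\lambda\U\diag(c_ig'(s_i))\V^\top=\frac\mu\theta(\B-\Y^+)=\mu(\bm X+\E-\Y^+)-\frac{\mu(1-\theta)}{\theta}(\Y^+-\Y).
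\]
By \eqref{eq:subdiff}, $\A=\U\diag(c_ig'(s_i^+))\V^\top$ belongs to $\partial G(\Y^+)$, and
\[
\|\mu(\Y^+-\bm X)+\lambda\A\|\le\mu\|\E\|+\frac{\mu(1-\theta)}{\theta}\|\Y^+-\Y\|+\lambda L_g\|\s^+-\s\|\le Cd_{jk}.\qedhere
\]
\end{proof}

\subsection{Finiteness condition}

Under a free update order, some groups may stay fixed for a long time. We therefore consider critical points with respect to the remaining variables.

\begin{definition}
Let $S\subseteq\{1,\dots,J\}$ and fix matrices $\bar\Y=(\bar\Y_j)_{j\notin S}$. For a grouping $R$, let
\[
\mathcal C=\{\Z:\ r_j(R,\Z)=0\text{ for }j\in S,\ \ \Y_j=\bar\Y_j\text{ for }j\notin S\}.
\]
An image is \emph{$(S,\bar\Y)$-critical} if, for some $R$, it is the image component of a point $\Z\in\mathcal C$ with $r_0(R,\Z)=0$.
\end{definition}

The set $\mathcal C$ does not involve the fidelity and is semialgebraic. So is
\[
\Lambda=\{(\x,\nabla_{\x}H_R(\Z)):\Z\in\mathcal C\}\subset\R^N\times\R^N,
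\]
since $\nabla_{\x}H_R$ is linear. We use coordinates $(\x,\bxi)$ on $\R^N\times\R^N$.

\begin{lemma}\label{lem:isotropic}
The form $\Omega=\sum_id\xi_i\wedge dx_i$ vanishes on every semialgebraic $C^2$ submanifold contained in $\Lambda$.
\end{lemma}

\begin{proof}
Let $\Z(t)$ be a $C^1$ curve in $\mathcal C$. The function $G(\Y_j(t))$ is locally Lipschitz. Wherever it is differentiable, its derivative is $\langle\A,\Y_j'(t)\rangle$ for every Fr\'echet subgradient $\A$. For $j\in S$ take $\A=\frac{\mu_j}{\lambda_j}(R_j\x-\Y_j)$. The terms containing $\Y_j'$ then cancel, and
\begin{equation}\label{eq:chain}
\frac{d}{dt}H_R(\Z(t))=\langle\nabla_{\x}H_R(\Z(t)),\x'(t)\rangle\quad\text{for almost every }t.
\end{equation}
Over a semialgebraic $C^2$ submanifold of $\Lambda$, the map $\mathcal C\to\Lambda$ has a semialgebraic section, which is $C^2$ on a dense open subset. By \eqref{eq:chain}, the composition of $H_R$ with this section is a primitive of $\sum_i\xi_i\,dx_i$ on that subset. So $\Omega$ vanishes there, and by continuity on the whole submanifold.
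\end{proof}

Ax's theorem is a standard tool for studying intersections of varieties with the graph of the exponential; see \cite{Zilber}. To apply it we need a dimension bound inside every affine subspace with rational direction. Lemma~\ref{lem:isotropic} and the convexity of the fidelity provide this bound.

\begin{theorem}[Finiteness]\label{thm:finite}
For every $S$ and every $\bar\Y$, there are only finitely many $(S,\bar\Y)$-critical images.
\end{theorem}

\begin{proof}
It suffices to treat one grouping $R$. Put $a_i=\tau(\W_R)_{ii}>0$ and $\Psi(\z)=(-a_i\psi_i(z_i))_i$ for $\z\in(0,\infty)^N$. Each $\psi_i$ is strictly increasing, so $\Psi$ is a semialgebraic homeomorphism onto its image. The set in question is
\[
X=\{\x:(\x,\Psi(e^{\kappa\x}))\in\Lambda\},
\]
which is definable in $\R_{\exp}$. Suppose that it is infinite. By (T1) it contains a nonconstant analytic arc $\x(t)$. Let $I$ be the set of indices $i$ for which $x_i(t)$ is not constant. Each $\phi_i''$ is analytic, nonnegative and not identically zero. After shortening the arc, we may thus assume $\phi_i''(x_i(t))>0$ for all $t$ and all $i\in I$.

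\emph{Step 1: a semialgebraic set containing the arc.} Fix $t_0$ and put
\[
Q=\{\bm q\in\mathbb Z^N:\langle\bm q,\x(t)\rangle\text{ is constant}\},\qquad L=Q^\perp\subseteq\R^N,\qquad p=\dim L .
\]
The arc lies in $\x(t_0)+L$, so $p\ge1$. Vectors in $L$ vanish outside $I$. The set
\[
T=\{e^{\kappa\y}:\ \y\in\x(t_0)+L,\ \phi_i''(y_i)>0\text{ for }i\in I\}
\]
is a $p$-dimensional manifold. It is semialgebraic: within $(0,\infty)^N$ it is defined by $\prod_iz_i^{q_i}=e^{\kappa\langle\bm q,\x(t_0)\rangle}$ for $\bm q$ in a basis of $Q$, and by $\psi_i'(z_i)>0$ for $i\in I$. Hence
\[
\mathcal V=\{(\x,\z)\in(\x(t_0)+L)\times T:\ (\x,\Psi(\z))\in\Lambda\}
\]
is semialgebraic, and it contains the arc $(\x(t),e^{\kappa\x(t)})$.

\emph{Step 2: $\dim\mathcal V\le p$.} For $e^{\kappa\y}\in T$, the matrix $\bm D=\diag(a_i\phi_i''(y_i))$ is positive definite on $L$. Therefore $\Sigma=(\x(t_0)+L)\times\Psi(T)$ is a smooth manifold of dimension $2p$, with tangent spaces $L\times\bm DL$. For $\uu_1,\uu_2,\bm b_1,\bm b_2\in L$,
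\[
\Omega\big((\uu_1,\bm D\bm b_1),(\uu_2,\bm D\bm b_2)\big)=\langle\bm D\bm b_1,\uu_2\rangle-\langle\bm D\bm b_2,\uu_1\rangle .
\]
This form is nondegenerate on $L\times\bm DL$, so any subspace on which it vanishes has dimension at most $p$. By Lemma~\ref{lem:isotropic}, $\dim(\Lambda\cap\Sigma)\le p$. The map $(\x,\z)\mapsto(\x,\Psi(\z))$ is a semialgebraic bijection from $\mathcal V$ to $\Lambda\cap\Sigma$, which proves the claim.

\emph{Step 3: transcendence.} Choose $p$ coordinates that form a linear coordinate system on $L$. If an integer combination of the corresponding functions $x_i(t)$ is constant, its coefficient vector lies in $Q$. It then annihilates $L$, and so it is zero. By Theorem~\ref{thm:Ax}, some $p+1$ coordinates of $(\x(t),e^{\kappa\x(t)})$ are algebraically independent over $\R$. However, the projection of $\mathcal V$ onto these coordinates is a semialgebraic subset of $\R^{p+1}$ of dimension at most $p$. It lies in the zero set of a nonzero polynomial, a contradiction.
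\end{proof}

\begin{corollary}\label{cor:values}
Each $\Phi_R$ has finitely many critical images and critical values. For model \eqref{eq:model}, the number of critical images has a bound that depends only on $N$, $J$ and the sizes $m_j,n_j$.
\end{corollary}

\begin{proof}
Take $S=\{1,\dots,J\}$. The critical points with a given image form a semialgebraic set. By \eqref{eq:chain}, $\Phi_R$ is constant on each of its finitely many connected components. The last claim follows from (T1), since the critical images of \eqref{eq:model} form a definable family indexed by $\bm v$ and the model parameters.
\end{proof}

We need a quantitative form of Theorem~\ref{thm:finite}. For $h\ge0$, let $X_S(\bar\Y,h)$ be the set of image components of those $\Z\in K$ that satisfy, for some $R$,
\[
r_\ell(R,\Z)\le h\quad(\ell\in S\cup\{0\}),\qquad\|\Y_j-\bar\Y_j\|\le h\quad(j\notin S).
\]

\begin{lemma}\label{lem:chain}
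There are $C$ and $\nu_0\in(0,1]$ with the following property. Let $S$ be arbitrary, $\|\bar\Y_j\|\le c_0M$ and $0\le h\le1$. Suppose that a finite sequence of images has increments of norm at most $h$ and stays within distance $h$ of $X_S(\bar\Y,h)$. Then its diameter is at most $Ch^{\nu_0}$.
\end{lemma}

\begin{proof}
Let $\pi_i$ be the $i$th coordinate projection. Let $m(h)$ be the supremum, over $i$, $S$ and the admissible $\bar\Y$, of the lengths of the intervals contained in the closed $2h$-neighborhood of $\pi_iX_S(\bar\Y,h)$. The $i$th coordinates of the sequence span such an interval, so its diameter is at most $\sqrt N\,m(h)$. The function $m$ is bounded and definable in $\R_{\rm an}$, because $K$ is compact. By (T2), it remains to show that $m(h)\to0$ as $h\to0$.

If this fails, there are fixed $i,S$ and sequences $h_n\to0$ and $\bar\Y^n\to\bar\Y$ for which such intervals converge to an interval of positive length. The set $K$ is compact, there are finitely many groupings, and the residuals are continuous. Hence every point of the limit interval lies in $\pi_iX_S(\bar\Y,0)$. This contradicts Theorem~\ref{thm:finite}.
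\end{proof}

\subsection{Convergence results}

A \emph{window} $I=[a,b]$ consists of the iterates $a,\dots,b$ and the steps $a,\dots,b-1$. Sums over $I$ run over its steps. Block $\ell$ is \emph{idle} on $I$ if $\sum_I\theta_{\ell k}\le1/2$. We write $\diam I$ for the diameter of $\{\x^a,\dots,\x^b\}$, and define
\[
\omega(I)=\max\Big\{\sum_{I'}\sum_{\ell=0}^J\theta_{\ell k}d_{\ell k}^2:\ I'\subseteq I\text{ a window with }\sum_{I'}\tmin_k\le3\Big\}.
\]
The next proof is an induction on the set of active groups, a device familiar from random products of contractions \cite{AA}.

\begin{proposition}\label{prop:holder}
There are $C$ and $\nu\in(0,1/2]$, depending only on the model and $M$, such that $\diam I\le C\omega(I)^\nu$ for every window $I$.
\end{proposition}

\begin{proof}
We show by induction on $|S|$ that the estimate holds, with some exponent $\nu_S\in(0,1/2]$, for the windows on which all groups outside $S$ are idle. The case $S=\{1,\dots,J\}$ is the proposition.

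Let $I=[a,b]$ be such a window and $\omega=\omega(I)$. By Lemma~\ref{lem:bounded}, we may assume that $\omega$ is below any fixed positive constant. Let $\nu'=\min_{j\in S}\nu_{S\setminus\{j\}}$, with $\nu'=1/2$ if $S=\emptyset$.

\emph{Step 1: idle blocks.} Suppose that block $\ell$ is idle on $I'\subseteq I$. Then $\sum_{I'}\tmin_k\le1/2$, and the Cauchy-Schwarz inequality gives $\sum_{I'}\theta_{\ell k}d_{\ell k}\le\sqrt{\omega/2}$. Also $\theta_{\ell k}\le1/2$ on $I'$. By the definition of the speeds, the variable of block $\ell$ moves by at most $\sqrt\omega$ on $I'$. If $\ell\ge1$, then $R_\ell^k$ is constant on $I'$. Finally, every single step of $I$ satisfies $\|\x^{k+1}-\x^k\|\le\theta_{0k}d_{0k}\le\sqrt\omega$.

\emph{Step 2: epochs.} Starting from $a$, cut $I$ into consecutive \emph{epochs} and a final remainder. An epoch ends as soon as no block of $S\cup\{0\}$ is idle on it. Some block of $S\cup\{0\}$ is idle on the remainder, and the same is true of each epoch with its last step removed. Apply Step 1 if that block is $0$, and the induction hypothesis otherwise. It follows that each epoch and the remainder have diameter at most $C\omega^{\nu'}$. If there are fewer than two epochs, we are done. Note also that $\sum\tmin_k\le3/2$ on each epoch.

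\emph{Step 3: nearly critical iterates.} Consider two consecutive epochs. On their union, $\sum_k\sum_\ell\theta_{\ell k}d_{\ell k}^2\le\omega$. Block $0$ is not idle on the second epoch, so some step $k$ of that epoch has $\theta_{0k}>0$ and $d_{0k}^2\le2\omega$. By Proposition~\ref{prop:error},
\begin{equation}\label{eq:r0}
r_0(R^{k+1},\Z^{k+1})\le C\sqrt\omega\quad\text{for some step $k$ of the second epoch}.
\end{equation}

Now let $j\in S$ and let $k$ be any step of the second epoch. Take the largest $l_0\le k$ with $\sum_{l=l_0}^k\theta_{jl}>1/2$. It is a step of one of the two epochs, because $j$ is not idle on the first. Hence some $l$ with $l_0\le l\le k$ has $\theta_{jl}>0$ and $d_{jl}^2\le2\omega$. By Proposition~\ref{prop:error}, the value of $r_j$ at $(R_j^{l+1},\x^l,\Y_j^{l+1})$ is at most $C\sqrt\omega$.

By the maximality of $l_0$, block $j$ is idle on $[l+1,k+1]$. Step 1 gives $R_j^{k+1}=R_j^{l+1}$ and $\|\Y_j^{k+1}-\Y_j^{l+1}\|\le\sqrt\omega$. Step 2 gives $\|\x^{k+1}-\x^l\|\le C\omega^{\nu'}$. Since $r_j$ is Lipschitz,
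\begin{equation}\label{eq:rj}
r_j(R^{k+1},\Z^{k+1})\le C\omega^{\nu'}\quad\text{for all $j\in S$ and all steps $k$ of the second epoch}.
\end{equation}

\emph{Step 4: conclusion.} Put $\bar\Y_j=\Y_j^a$ for $j\notin S$. By Step 1, $\|\Y_j^k-\bar\Y_j\|\le\sqrt\omega$ throughout $I$. Take $h=C\omega^{\nu'}$ with $C$ large; we may assume $h\le1$. By \eqref{eq:r0} and \eqref{eq:rj}, every epoch after the first contains an image in $X_S(\bar\Y,h)$. By Step 2, all images of $I$ lie within distance $h$ of this set, and by Step 1 their increments are at most $h$. Lemma~\ref{lem:chain} gives the estimate with $\nu_S=\nu_0\nu'$.
\end{proof}

Let $\omega_a=\sup_{b\ge a}\omega([a,b])$. Under (B3) the perturbations need not be summable. We handle them by a level-crossing argument of the kind used in stochastic approximation \cite{Benaim}.

\begin{lemma}\label{lem:values}
If (B3) holds, then $F_k$ converges and $\omega_a\to0$ as $a\to\infty$.
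\end{lemma}

\begin{proof}
With the constants of \eqref{eq:descent}, the bounded sequence $\widetilde F_k=F_k+C\sum_{l\ge k}\eta_l$ satisfies
\begin{equation}\label{eq:tilde}
\widetilde F_{k+1}-\widetilde F_k\le C\zeta_k\tmin_k-c\sum_\ell\theta_{\ell k}d_{\ell k}^2 .
\end{equation}
Suppose that it does not converge. By Corollary~\ref{cor:values}, some number $z$ strictly between its lower and upper limits is not a critical value of any $\Phi_R$. For infinitely many $k$ we have $\widetilde F_k\le z<\widetilde F_{k+1}$. Along these $k$, inequality \eqref{eq:tilde} forces $\tmin_k>0$, $d_{\ell k}^2\le C\zeta_k/c$ for all $\ell$, and $F_{k+1}\to z$. By Proposition~\ref{prop:error} and $\|\x^{k+1}-\x^k\|\le d_{0k}$, all residuals at $(R^{k+1},\Z^{k+1})$ tend to zero. A cluster point is then critical with value $z$, a contradiction.

Thus $\widetilde F_k$ and $F_k$ converge. Summing \eqref{eq:tilde} over a window with $\sum\tmin_k\le3$ yields
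\[
c\,\omega_a\le\sup_{k,l\ge a}|\widetilde F_k-\widetilde F_l|+3C\sup_{k\ge a}\zeta_k\longrightarrow0.\qedhere
\]
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Assume (B1) and (B2). Let $(R^k,\Z^k)$ be generated by the iteration of section~\ref{sec:alg} from any starting point, with arbitrary $\alpha_{jk},\beta_k\in[0,\infty]$. Then the following assertions hold.
\begin{enumerate}
\item[(a)] There are $C$ and $\nu>0$, depending only on the model and $M$, such that
\[
\|\x^b-\x^a\|\le C\Big(F_a-F_b+C\sum_{k=a}^{b-1}\delta_k\Big)^{\nu}\qquad\text{for all }a\le b .
\]
\item[(b)] If (B3) holds, then $F_k$ converges and $\x^k$ converges to an image $\x^*$.
\item[(c)] If in addition $\sum_k\theta_{\ell k}=\infty$ for $\ell=0,\dots,J$, then $(R^k,\Z^k)$ has a cluster point $(R,\Z^*)$ with $\Z^*$ critical for $\Phi_R$. Thus $\x^*$ is one of the finitely many critical images.

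If moreover $g(t)=\log(t+\varepsilon)$, then each $\s_j^k$ converges. The matrix $\Y_j^k$ itself converges if $R_j^k$ is eventually equal to $R_j$ and the nonzero singular values of $R_j\x^*$ are simple.
\item[(d)] If the parameters are bounded above and $\delta_k=0$ for all $k$, then
\[
\sum_{k=0}^\infty\Big(\|\x^{k+1}-\x^k\|+\sum_{j=1}^J\big(\|\s_j^{k+1}-\s_j^k\|+\sqrt{\alpha_{jk}}\,\|\Y_j^{k+1}-\Y_j^k\|\big)\Big)<\infty .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Sum \eqref{eq:descent} over $[a,b]$ to bound $\omega([a,b])$, and apply Proposition~\ref{prop:holder}.

(b) By Lemma~\ref{lem:values}, $F_k$ converges and $\omega_a\to0$. By Proposition~\ref{prop:holder}, $\x^k$ is a Cauchy sequence.

(c) Take $S=\{1,\dots,J\}$. Since all the sums diverge, the whole sequence splits into infinitely many epochs. Apply \eqref{eq:r0} and \eqref{eq:rj} to each pair of consecutive epochs, regarded as a window. Since $\omega_a\to0$, we obtain $r_j(R^k,\Z^k)\to0$ for $j\ge1$, and $r_0(R^k,\Z^k)\to0$ along a subsequence. Any cluster point of this subsequence is critical.

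Let $g(t)=\log(t+\varepsilon)$ and let $(R_j,\Y_j)$ be any cluster point of $(R_j^k,\Y_j^k)$. There $r_j=0$. By \eqref{eq:subdiff}, there is an SVD $\Y_j=\U\diag(\s)\V^\top$ with
\[
R_j\x^*=\U\diag\Big(s_i+\frac{\lambda_jc_i}{\mu_j(s_i+\varepsilon)}\Big)\V^\top,\qquad c_i=1\text{ if }s_i>0 .
\]
So for each $s_i>0$, the number $s_i+\lambda_j/(\mu_j(s_i+\varepsilon))$ is a nonzero singular value of $R_j\x^*$. This leaves finitely many possible vectors $\s$. Since $\|\s_j^{k+1}-\s_j^k\|\le\sqrt{\omega_k}\to0$, the bounded sequence $\s_j^k$ converges.

If the nonzero singular values of $R_j\x^*$ are simple, each of them determines the rank-one product of its singular vectors. Then $\Y_j$ is determined by $R_j\x^*$ and $\lim\s_j^k$. When $R_j^k$ is eventually constant, $\Y_j^k$ therefore has only one cluster point.

(d) This part is the KL argument of \cite{ABS,BST}, applied to finitely many objectives at once. Put $d_k^2=\sum_\ell d_{\ell k}^2$. We have $\inf_k\tmin_k>0$, and we now let the constants depend on this number. Propositions~\ref{prop:descent} and~\ref{prop:error} give
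\[
c\,d_k^2\le F_k-F_{k+1},\qquad\dist\big(0,\partial\Phi_{R^{k+1}}(\Z^{k+1})\big)\le Cd_k .
\]
Let $F_\infty=\lim F_k$. If $F_k=F_\infty$ for some $k$, all later speeds vanish. So assume $F_k>F_\infty$ for all $k$.

Integrating the one-sided Puiseux expansions of $g'$ shows that $g$ is subanalytic. Hence each $\Phi_R$ is continuous and subanalytic, and it has the KL property \cite[Theorem 3.1]{BDL}. Apply the uniformized KL property \cite[Lemma 6]{BST} to each nonempty compact set $K\cap\{\Phi_R=F_\infty\}$, and add the resulting desingularizing functions. We obtain one concave increasing function $\varphi\ge0$ such that
\[
\varphi'(F_k-F_\infty)\dist\big(0,\partial\Phi_{R^k}(\Z^k)\big)\ge1\quad\text{for large }k.
\]
With $\varphi_k=\varphi(F_k-F_\infty)$, concavity gives $d_k^2\le Cd_{k-1}(\varphi_k-\varphi_{k+1})$. Hence $2d_k\le d_{k-1}+C(\varphi_k-\varphi_{k+1})$, and $\sum_kd_k<\infty$. The claim follows because $\alpha_{jk}=\mu_j(1-\theta_{jk})/\theta_{jk}$.
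\end{proof}

\begin{remark}
For exact steps under \eqref{eq:old}, parts (c) and (d) give \cite[Theorem 4.3]{LLSXX} for our class of objectives. For arbitrary parameters and $\delta_k=0$, part (a) gives a substitute for finite length. Namely, $\sum_n\|\x^{k_{n+1}}-\x^{k_n}\|^{1/\nu}\le C$ for all $k_1<k_2<\cdots$, with one constant for all update orders.
\end{remark}

Finally, we apply the results to the practical algorithm.

\begin{corollary}\label{cor:practical}
Consider model \eqref{eq:model} with exact steps, $\alpha_{jk}=0$, bounded $\beta_k\ge0$, and any rule for choosing the groupings.
\begin{enumerate}
\item[(a)] The sequence $(\x^k,\s_1^k,\dots,\s_J^k)$ converges if and only if its increments tend to zero. Its limit image is then critical for every grouping that is used infinitely often.
\item[(b)] Convergence holds if $\limsup_k\Delta_k\le0$. In particular, it holds if a proposed grouping is accepted only when $\Delta_k\le\zeta_k$, for any prescribed sequence $\zeta_k\to0$.
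\end{enumerate}
\end{corollary}

\begin{proof}
If the increments tend to zero, so do all speeds. A window with $\sum\tmin_k\le3$ has a bounded number of steps, so $\omega_a\to0$. This is all that was used to prove the convergence of $\x^k$ and $\s_j^k$ in Theorem~\ref{thm:main}. By Proposition~\ref{prop:error}, all residuals tend to zero, which gives the claim on criticality. The converse is trivial. In (b) we have $\delta_k\to0$, so (B3) holds and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Examples}\label{sec:examples}

In this section we show that the main hypotheses cannot be omitted.

\subsection{Free update orders for a general KL objective}

We embed Powell's example \cite{Powell} in PARM with a strongly convex semialgebraic fidelity. Let $N=J=3$, $R_j\x=x_j$, $\tau=\mu_j=\lambda_j=1$ and $g'(t)=(1-t/8)_+$. Write $\y=(\Y_1,\Y_2,\Y_3)\in\R^3$ and $\z=\y-(4,4,4)$, and put
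\[
P(\z)=-z_1z_2-z_2z_3-z_3z_1+\sum_i(|z_i|-1)_+^2,\qquad
Q(\y)=\frac{\|\y\|^2}{16}-\sum_iy_i+\frac{P(\z)}{100}.
\]
The function $Q$ is strongly convex and its gradient has Lipschitz constant less than $1$. It is therefore the Moreau envelope of the strongly convex semialgebraic function $f=(Q^*-\frac12\|\cdot\|^2)^*$. With fidelity $f$, the objective satisfies all the assumptions of \cite[Theorem 4.3]{LLSXX}.

Take $\beta_k=0$ and $\x^0=\y^0-\nabla Q(\y^0)$, so that $\x^k=\y^k-\nabla Q(\y^k)$ for all $k$. For $\z^k\in[-2,2]^3$, the exact step \eqref{eq:Ystep} reads
\[
z_j^{k+1}=z_j^k-\theta_{jk}\,\partial_jP(\z^k)/100 .
\]
Start from $\z=(-1-t,\,1+t/3,\,-1-t/9)$ with $t=1$. With $z_2,z_3$ fixed, $\partial_1P\le-4t/27$ for $z_1\le1+t/27$. Finitely many updates of the first group, the last one suitably shortened, thus bring $z_1$ to $1+t/27$. Now $-(z_2,z_3,z_1)$ has the starting form with $t/3$ in place of $t$.

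Since $P$ is even and symmetric, the construction repeats forever. Each $z_j$ crosses $[-1,1]$ infinitely often at bounded speed, so all sums $\sum_k\theta_{\ell k}$ diverge. The map $\y\mapsto\y-\nabla Q(\y)$ is bi-Lipschitz, so $\x^k$ does not converge, although the steps are exact and the groups are fixed.

\subsection{Gaussian noise and repeated singular values}

Identify $\R^4$ with the $2\times2$ matrices and take one group with $R_1\x=\x$. Let $\tau=\mu_1=1$, $g(t)=\log(t+\varepsilon)$ with $\varepsilon\le1/2$, and $\lambda_1=(1+\varepsilon)/2$. Replace the fidelity by $\frac12\|\x-2\bm I\|^2$. For each unit vector $\uu$, the pair
\[
\x(\uu)=\bm I+\tfrac12\uu\uu^\top,\qquad\Y(\uu)=\uu\uu^\top
\]
is critical, so the conclusion of Theorem~\ref{thm:finite} fails. Take $\alpha_{1k}=\beta_k=0$, let $\uu_k$ have angle $\log(k+1)$, and put $\E_1^k=\x(\uu_{k+1})-\x(\uu_k)$. Then $(\x(\uu_k),\Y(\uu_k))$ is a run with errors $O(1/k)$ whose images do not converge. Thus Theorem~\ref{thm:main}(b) has no analogue for the Gaussian fidelity.

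For model \eqref{eq:model}, take instead two copies of this group, with $\alpha_{jk}=0$ and no errors. At $\x=\frac32\bm I$ and $\s_j=(1,0)$, the matrices $\Y_1=\uu\uu^\top$ and $\Y_2=\bm I-\uu\uu^\top$ are admissible outputs of \eqref{eq:Ystep} for every unit vector $\uu$. They give $\bar\y=\frac12\bm I$, and $\bm v$ can be chosen so that $\tau\phi_i'(x_i)=\bar y_i-x_i$. The image then stays fixed while $\uu$ varies freely. So the simplicity condition in Theorem~\ref{thm:main}(c) is needed for the convergence of $\Y_j^k$.

\subsection{Uncontrolled block matching}

Consider four pixels in a row with $1\times1$ patches. Group $j$ consists of pixel $j$ and its most similar adjacent pixel. For such patches, the similarity measure of \cite{LLSXX} is an increasing function of $|x_i-x_j|$. We use model \eqref{eq:model} with $\rho\gamma^4<4096/27$, a fixed small $\varepsilon$, $\mu_j=1$ and $\lambda_j=\lambda$.

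\begin{proposition}
For every sufficiently small $\lambda>0$, there is a nonempty open set of noisy images on which the iterates $\x^k$ of \cite[Algorithm 2]{LLSXX} fail to converge, for every starting point and every bounded sequence $\beta_k$.
\end{proposition}

\begin{proof}
Let $x_i^\circ$ minimize $\phi_i$. It equals $\log v_i$ plus a constant, and $\chi=\tau\phi_i''(x_i^\circ)>0$ is independent of $i$ and $\bm v$. We take $\x^\circ$ in a small fixed neighborhood of $(19,20,21,0)$. All $O(\cdot)$ terms are uniform on it.

Suppose that $\x^k\to\x^*$. By \eqref{eq:xstep}, $\bar y_i^k\to x_i^*+\tau\phi_i'(x_i^*)$. Since $|\bar y_i^{k+1}-x_i^k|\le\lambda/\varepsilon$, it follows that $\x^*=\x^\circ+O(\lambda)$. Eventually groups $1$, $3$ and $4$ are $\{1,2\}$, $\{3,2\}$ and $\{4,3\}$. Put $h(\x)=2x_2-x_1-x_3$. Group $2$ can be $\{2,1\}$ (case I) only if $h(\x^k)\le0$, and $\{2,3\}$ (case II) only if $h(\x^k)\ge0$.

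Let $p_i=\|(x_i^\circ,x_{i+1}^\circ)\|$ and $q_i=1/(p_i(p_i+\varepsilon))$. Then $(q_1,q_2,q_3)$ is close to $(1/761,1/841,1/441)$, and so
\begin{equation}\label{eq:q}
q_2<q_1<\frac{q_2+q_3}{2},\qquad x_3^\circ(q_3-q_2)>4x_2^\circ(q_1-q_2).
\end{equation}
For large $k$, thresholding multiplies a group on the pair $\{i,i+1\}$ by $1-\lambda q+O(\lambda^2)$. Here $q=q_i$ unless the group has just changed. Just after a change to $\{2,3\}$, we have $q=1/(p_2(p_1+\varepsilon))\le q_1$. If $\bar q_i$ is the mean of $q$ over the groups containing pixel $i$ at any late step, then
\begin{equation}\label{eq:shift}
\chi(x_i^*-x_i^\circ)=-\lambda x_i^\circ\bar q_i+O(\lambda^2).
\end{equation}
In case I, $\bar q_3=(q_2+q_3)/2$. In case II, $\bar q_3\le(q_1+q_2+q_3)/3$, which is strictly smaller by \eqref{eq:q}. For small $\lambda$, equation \eqref{eq:shift} therefore allows only one case to occur infinitely often.

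Thus the grouping is eventually constant, and $(\bar q_1,\bar q_2,\bar q_3)$ equals
\[
\Big(q_1,\frac{2q_1+q_2}{3},\frac{q_2+q_3}{2}\Big)\ \text{in case I},\qquad
\Big(q_1,\frac{q_1+2q_2}{3},\frac{2q_2+q_3}{3}\Big)\ \text{in case II}.
\]
By \eqref{eq:shift}, $h(\x^*)=h(\x^\circ)-\lambda b/\chi+O(\lambda^2)$, where $b=2x_2^\circ\bar q_2-x_1^\circ\bar q_1-x_3^\circ\bar q_3$. The two possible values of $b$ satisfy
\[
6(b_{\rm II}-b_{\rm I})=x_3^\circ(q_3-q_2)-4x_2^\circ(q_1-q_2)>0 .
\]
Require $\chi h(\x^\circ)/\lambda$ to lie in the open middle third of $(b_{\rm I},b_{\rm II})$. For small $\lambda$ this defines a nonempty open set, since $h$ changes sign at $(19,20,21,0)$. On this set, $h(\x^*)>0$ in case I and $h(\x^*)<0$ in case II. Both contradict the matching rule.
\end{proof}

Gamma noise has a positive density on $(0,\infty)^N$, so this failure has positive probability. The test in Corollary~\ref{cor:practical}(b) rules it out.

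\section{Conclusions}\label{sec:concl}

The nonlocal low-rank model for multiplicative noise has finitely many critical images for every observation, even when groups are frozen. As a consequence, the images produced by PARM converge without any restriction on the proximal parameters or the update order, and they obey a uniform H\"older estimate. For bounded parameters, errors and increases due to re-matching need only tend to zero. These conclusions use the exponential form of the fidelity and do not follow from the KL property. We have not determined whether exact runs with unbounded parameters always have images of finite length.

\begin{thebibliography}{99}\small
\bibitem{AA} I. Amemiya and T. Ando, Convergence of random products of contractions in Hilbert space, \emph{Acta Sci. Math. (Szeged)}, 26 (1965), 239--244.
\bibitem{ABS} H. Attouch, J. Bolte and B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, \emph{Math. Program.}, 137 (2013), 91--129.
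\bibitem{Ax} J. Ax, On Schanuel's conjectures, \emph{Ann. of Math.}, 93 (1971), 252--268.
\bibitem{Benaim} M. Bena\"im, Dynamics of stochastic approximation algorithms, in \emph{S\'eminaire de Probabilit\'es XXXIII}, Lecture Notes in Math. 1709, Springer, 1999, 1--68.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{BDL} J. Bolte, A. Daniilidis and A. Lewis, The \L ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, \emph{SIAM J. Optim.}, 17 (2007), 1205--1223.
\bibitem{BST} J. Bolte, S. Sabach and M. Teboulle, Proximal alternating linearized minimization for nonconvex and nonsmooth problems, \emph{Math. Program.}, 146 (2014), 459--494.
\bibitem{CPR} E. Chouzenoux, J.-C. Pesquet and A. Repetti, A block coordinate variable metric forward-backward algorithm, \emph{J. Global Optim.}, 66 (2016), 457--485.
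\bibitem{DM94} L. van den Dries and C. Miller, On the real exponential field with restricted analytic functions, \emph{Israel J. Math.}, 85 (1994), 19--56.
\bibitem{DM96} L. van den Dries and C. Miller, Geometric categories and o-minimal structures, \emph{Duke Math. J.}, 84 (1996), 497--540.
\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, \emph{SIAM J. Optim.}, 26 (2016), 513--534.
\bibitem{FGP} P. Frankel, G. Garrigos and J. Peypouquet, Splitting methods with variable metric for Kurdyka-\L ojasiewicz functions and general convergence rates, \emph{J. Optim. Theory Appl.}, 165 (2015), 874--900.
\bibitem{HPG} L. T. K. Hien, D. N. Phan and N. Gillis, An inertial block majorization minimization framework for nonsmooth nonconvex optimization, \emph{J. Mach. Learn. Res.}, 24 (2023).
\bibitem{Lewis} A. S. Lewis, The convex analysis of unitarily invariant matrix functions, \emph{J. Convex Anal.}, 2 (1995), 173--183.
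\bibitem{LLSXX} X. Liu, J. Lu, L. Shen, C. Xu and Y. Xu, Multiplicative noise removal: nonlocal low-rank model and its proximal alternating reweighted minimization algorithm, arXiv:2002.07633, 2020.
\bibitem{LTYL} C. Lu, J. Tang, S. Yan and Z. Lin, Nonconvex nonsmooth low-rank minimization via iteratively reweighted nuclear norm, arXiv:1510.06895, 2015.
\bibitem{OR} J. M. Ortega and W. C. Rheinboldt, \emph{Iterative Solution of Nonlinear Equations in Several Variables}, Academic Press, 1970.
\bibitem{Powell} M. J. D. Powell, On search directions for minimization algorithms, \emph{Math. Program.}, 4 (1973), 193--201.
\bibitem{WWY} H. Wang, Y. Wang and X. Yang, Efficient low-rank identification via accelerated iteratively reweighted nuclear norm minimization, arXiv:2406.15713, 2024.
\bibitem{Wang26} W. Wang et al., Nonconvex singular-value shrinkage for low-rank image denoising: global linear convergence and oracle error bounds, arXiv:2612.06100, 2026.
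\bibitem{Wilkie} A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, \emph{J. Amer. Math. Soc.}, 9 (1996), 1051--1094.
\bibitem{XY} Y. Xu and W. Yin, A globally convergent algorithm for nonconvex optimization based on block coordinate update, \emph{J. Sci. Comput.}, 72 (2017), 700--734.
\bibitem{Zilber} B. Zilber, Exponential sums equations and the Schanuel conjecture, \emph{J. London Math. Soc.}, 65 (2002), 27--44.
\end{thebibliography}

\end{document}
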